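\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,parskip}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\def\S{\mathbb{S}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\dd{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\LARGE\sc Schoenberg Tails and Optimal Kernel Cubature\\[2mm]
over Hyperspheres of Every Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An isotropic kernel on the Hilbert sphere defines a cubature problem on every hypersphere $\S^d$. For each such kernel with a Sobolev native space, we determine the smallest discrepancy of $n$ nodes up to factors independent of both $n$ and $d$. We first show that the native space has order $\nu+d/2$ if and only if the even and odd tails of the Schoenberg sequence both decay like $m^{-\nu}$. The minimal squared discrepancy then has order $n^{-1}\ell^{-\nu}$, where $\ell$ has order $1+\log n/\log(2+d/\log n)$ for $n\le 4^d$, and $dn^{2/d}$ beyond. A single equal-weight rule attains this order for all these kernels at once. As $d\to\infty$ we obtain explicit constants. We apply the results to the Mat\'ern and $\mathcal F$ families and to the $L_2$ spherical cap discrepancy, for which we obtain a dimension-uniform form of the theorems of Stolarsky and Beck.
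\end{abstract}

\section{Introduction}

This paper determines how accurately $n$ points can represent a distribution on the hypersphere $\S^d\subset\R^{d+1}$, when accuracy is measured by a Sobolev kernel and neither $n$ nor $d$ is held fixed. For this to make sense, the kernel must be the same in all dimensions. By Schoenberg (1942), the continuous functions $\psi$ of the geodesic distance $\theta$ that have $\psi(0)=1$ and are positive definite on every $\S^d$ are given by
\begin{equation}\label{schoen}
K(x,y)=\psi(\theta(x,y))=\sum_{m=0}^\infty b_m\,(x\cdot y)^m,\qquad b_m\ge0,\quad \sum_m b_m=1 .
\end{equation}
They form the class $\Psi_\infty$, and $\{b_m\}$ is the \emph{Schoenberg sequence}. Hubbert, Porcu, Oates and Girolami (2022) project this sequence to $\S^d$ in order to identify the Sobolev spaces, and hence the cubature rates, of particular kernels. Which sequences give Sobolev kernels? Can the optimal cubature error be read from the sequence itself, in all dimensions at once? We answer both questions.

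\subsection{Motivation: Cubature when the Dimension Varies}

A \emph{rule} is a signed measure $Q=\sum_{i=1}^nw_i\delta_{x_i}$, with repeated nodes allowed. It has \emph{equal weights} if all $w_i=1/n$. Its discrepancy from a probability measure $P$ is the worst case error
\[
D_\psi(Q,P)=\sup_{\|f\|_{N_\psi}\le1}\Big|\int f\dd Q-\int f\dd P\Big|
\]
over the unit ball of the native space $N_\psi$ of $K$.

For fixed $d$ and uniform $P$ the optimal order is known. If $N_\psi$ is the Sobolev space $W_2^{\nu+d/2}(\S^d)$, the minimum of $D_\psi^2$ has order $n^{-1-2\nu/d}$. The lower bound is due to Hesse (2006). By Brauchart and Hesse (2007), it is attained by the spherical designs of Bondarenko, Radchenko and Viazovska (2013); see also Brauchart et al.\ (2014). The case $\nu=1/2$ goes back to Stolarsky (1973) and Beck (1984).

The constants in these results depend on $d$. This matters, because the advertised gain over Monte Carlo is the factor $n^{-2\nu/d}$, which stays close to one until $n$ is exponential in $d$. The dependence on $d$ has recently been studied for the cap discrepancy. Bilyk and Brauchart (2025) give explicit lower bounds, and Brauchart, Dick and Pillichshammer (2026) study the information complexity.

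General kernel theory also bears on the question. The sampling bound of Dolbeault, Krieg and Ullrich (2023) has universal constants. Combined with Lemma \ref{proj} below, it gives the upper estimate of Corollary \ref{rate} for uniform $P$, provided that the weights are unrestricted and the rule is tailored to one kernel. Equal-weight rules can be produced by repeated halving, as in Dwivedi and Mackey (2024), whose bounds contain logarithms and dimension-dependent factors. We know of no earlier equal-weight bounds that are sharp uniformly in $n$ and $d$, even for a single Sobolev kernel.

\subsection{Contribution}

\begin{description}
\item[Native Spaces.] A member of $\Psi_\infty$ reproduces $W_2^{\nu+d/2}(\S^d)$ for one $d$ if and only if it does so for every $d$. This happens exactly when its even and odd Schoenberg tails both have order $m^{-\nu}$.

\item[Optimal Cubature.] For every such kernel and uniform $P$,
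\[
\min_Q D_\psi(Q,P)^2\asymp
\begin{cases}
\dfrac1n\Big(1+\dfrac{\log n}{\log(2+d/\log n)}\Big)^{-\nu},& 2\le n\le4^d,\\[3mm]
d^{-\nu}\,n^{-1-2\nu/d},& n\ge4^d,
\end{cases}
\]
with constants depending on $\psi$ alone. The minimum is over all real weights summing to one. Its order is attained by an equal-weight rule that does not depend on $\psi$ or $\nu$. Non-uniform targets are covered as well.

\item[Explicit Constants.] For regular Schoenberg sequences we give upper and lower bounds with explicit constants as $d\to\infty$. When $n^{1/d}\to\infty$, their ratio tends to $e^{\nu}$.

\item[Parametric Families.] We apply the results to the Mat\'ern and $\mathcal F$ families and to the cap discrepancy. In high dimensions, the lower bound of Bilyk and Brauchart turns out to be sharp within a factor $e^{1/4}+o(1)$, which is about $1.28$.
\end{description}

Section \ref{sec2} collects background. Section \ref{sec3} characterises the Sobolev kernels, Section \ref{sec4} contains the cubature theorems, and Section \ref{sec5} treats the examples. Section \ref{sec6} discusses what remains open. The construction of the rule and the proof of the explicit bounds are given in the Appendix.

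\section{Background}\label{sec2}

Throughout, $d\ge2$, $\sigma$ is the uniform probability measure on $\S^d$, and $\|\cdot\|_1$ is the norm of $L_1(\sigma)$. Unless we say otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

For $s>0$ let $T(s)=\sum_{m\ge s}b_m$, and let $T_0(s)$ and $T_1(s)$ be the same sum restricted to even and to odd $m$. If $T(s)\le As^{-\nu}$ for all $s>0$, then for $z>0$
\begin{equation}\label{laplace}
\sum_{m\ge1}b_me^{-z/m}=\int_0^\infty T(s)\,\frac z{s^2}\,e^{-z/s}\dd s\le A\,\Gamma(1+\nu)\,z^{-\nu}.
\end{equation}
For a finite signed measure $\alpha$ define the seminorms
\[
\|\alpha\|_{[m]}^2=\iint(x\cdot y)^m\dd\alpha(x)\dd\alpha(y)=\Big\|\int x^{\otimes m}\dd\alpha\Big\|^2 .
\]
The reproducing property gives
\begin{equation}\label{disc}
D_\psi(Q,P)^2=\sum_{m\ge0}b_m\|Q-P\|_{[m]}^2 .
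\end{equation}

\subsection{Harmonic Analysis and the Projection Operator}

Let $Y_{k,l}$, $l=1,\dots,N_{k,d}$, be real spherical harmonics of degree $k$, orthonormal in $L_2(\sigma)$. Then
\[
(x\cdot y)^m=\sum_k\lambda_k(m)\sum_lY_{k,l}(x)Y_{k,l}(y),\qquad
\lambda_k(k+2j)=\frac{(k+2j)!}{2^{k+2j}\,j!\,\big(\frac{d+1}2\big)_{k+j}},
\]
where $j\ge0$, and $\lambda_k(m)=0$ for all other $m$ (Bingham, 1973). So $K$ has Fourier coefficients $\widehat\psi_k=\sum_mb_m\lambda_k(m)$. Up to normalisation, this is the projection operator of Hubbert et al.\ (2022). Taking $x=y$ shows that $p_m(k)=N_{k,d}\lambda_k(m)$ is a probability distribution in $k$.

Put $\Lambda_k=k(k+d-1)$. Whenever $\lambda_k(m)\neq0$, the formula gives
\begin{equation}\label{ratios}
\frac{\lambda_{k+2}(m)}{\lambda_k(m)}=\frac{m-k}{m+k+d+1},\qquad
\frac{\lambda_k(m)}{\lambda_k(m+2)}=1-\frac{\Lambda_k-d(m+2)}{(m+1)(m+2)} .
\end{equation}
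For integers $t\ge0$ define
\[
\ell_t=\Lambda_{t+1}/d=(t+1)(t+d)/d .
\]
The next lemma says that harmonic degree $t$ on $\S^d$ corresponds to the power $m\approx\ell_t$ on the Hilbert sphere.

\begin{lemma}\label{proj}
Let $t\ge0$ and $m\ge1$.
\begin{enumerate}
\item If $k>t$ and $m+2\le\ell_t$, then $\lambda_k(m)\le\lambda_k(m+2)$.
\item If $6m\le\ell_t$, then $\lambda_k(m)\le e^{-d\ell_t/(18m)}\lambda_k(3m)$ for all $k>t$. In particular $\sum_{k>t}p_m(k)\le e^{-d\ell_t/(18m)}$.
\item Under $p_m$, the variable $\Lambda_k/d$ has mean $m$ and variance $2m(m-1)/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first two statements we may assume $\lambda_k(m)\ne0$, and we have $\Lambda_k\ge d\ell_t$. Statement 1 is then immediate from \eqref{ratios}. For Statement 2, each of the $m$ indices $j=m,m+2,\dots,3m-2$ satisfies $d(j+2)\le\Lambda_k/2$. Hence $\lambda_k(j)/\lambda_k(j+2)\le1-\Lambda_k/(18m^2)$, and we multiply these bounds.

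For Statement 3 write $u^m=\sum_kp_m(k)G_k(u)$, where $G_k$ is the Gegenbauer polynomial with $G_k(1)=1$. The equation $(1-u^2)G_k''-duG_k'+\Lambda_kG_k=0$ and its derivative give
\[
G_k'(1)=\frac{\Lambda_k}d,\qquad G_k''(1)=\frac{\Lambda_k(\Lambda_k-d)}{d(d+2)} .
\]
Now differentiate the expansion of $u^m$ once and twice at $u=1$.
\end{proof}

\subsection{The Critical Index}

Let $B_t=\binom{t+d}d$. The space $\Pi_t$ of polynomials of degree at most $t$ on $\S^d$ has dimension between $B_t$ and $2B_t$. We use the standard bounds
\begin{equation}\label{binom}
(1+q/p)^p\le B_t\le e^p(1+q/p)^p,\qquad (p,q)=(t,d)\text{ or }(d,t),\quad t\ge1 .
\end{equation}

\begin{tcolorbox}[title=The Critical Index]
For real $n\ge1$, let $t(n)$ be the largest $t\ge0$ with $B_t\le n$. We define $\ell(n,d)=\ell_{t(n)}$.
\end{tcolorbox}

For even $m$ let $\mu_m=\lambda_0(m)=\int(x\cdot y)^m\dd\sigma(y)$. The number $1/\mu_m$ is the product of $1+d/i$ over odd $i<m$, while $B_m$ is the product over all $1\le i\le m$. Therefore
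\begin{equation}\label{mu}
B_m\le\mu_m^{-2}\le(d+1)B_m .
\end{equation}

\begin{lemma}\label{index}
\begin{enumerate}
\item For positive integers $s$ and $J$, we have $B_{Js}\ge(J/2)^dB_s$ if $s\ge d$, and $B_{Js}\ge B_s^{(\log J)/3}$ if $s\le d$.
\item We have $\ell(n,d)\asymp1+\log n/\log(2+d/\log n)$ for $1<n\le4^d$, and $\ell(n,d)\asymp dn^{2/d}$ for $n\ge4^d$.
\item We have $\mu_m\le1/(2n)$ for all even $m\ge C\ell(n,d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $s\ge d$, then $B_{Js}/B_s=\prod_{i\le d}(Js+i)/(s+i)\ge(J/2)^d$. If $s\le d$, then $\log B_s\le3s\log(1+d/s)$ by \eqref{binom}, whereas concavity gives
\[
\log B_{Js}\ge s\sum_{j\le J}\log\Big(1+\frac d{js}\Big)\ge s\log\Big(1+\frac ds\Big)\sum_{j\le J}\frac1j .
\]
2. Let $t=t(n)$, so that $B_t\le n<B_{t+1}$. If $n\ge4^d$, then $t\ge d$ and \eqref{binom} gives $t\asymp dn^{1/d}$. If $n\le4^d$, then $t\le3d$, so $\ell_t\asymp t+1$. For $t=0$ we have $n<d+1$ and both sides have order one. For $t\ge1$, \eqref{binom} gives $\log n\asymp t\log(2+d/t)$. This implies $\log(2+d/\log n)\asymp\log(2+d/t)$, and the claim follows.

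3. Let $s=t(n)+1$, so that $B_s>n$. By \eqref{mu} it suffices that $B_m\ge4B_s^2$. If $s\le d$, this follows from Statement 1, since $\ell(n,d)\ge s$ and $B_s\ge3$. If $s>d$, it follows from $\ell(n,d)\ge s^2/d$, $B_m\ge(m/d)^d$ and $B_s\le(2es/d)^d$.
\end{proof}

\section{Native Spaces and Schoenberg Tails}\label{sec3}

The squared native norm of $f$ is $\sum_{k,l}\widehat f_{k,l}^{\,2}/\widehat\psi_k$. Hence $N_\psi=W_2^{\nu+d/2}(\S^d)$, with equivalent norms, exactly when $\widehat\psi_k\asymp(1+k)^{-2\nu-d}$. In this section only, all constants may depend on $d$ and $\psi$. Sufficient conditions are known in terms of endpoint expansions (Bietti and Bach, 2021) and of termwise asymptotics of $b_m$ (Scetbon and Harchaoui, 2021). The following criterion is necessary and sufficient, and it allows very irregular sequences.

\begin{teo}\label{sob}
For $\psi\in\Psi_\infty$ and $\nu>0$, the following are equivalent.
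\begin{enumerate}
\item $T_0(s)\asymp T_1(s)\asymp s^{-\nu}$ for $s\ge1$.
\item $N_\psi=W_2^{\nu+d/2}(\S^d)$ for every $d\ge2$.
\item $N_\psi=W_2^{\nu+d/2}(\S^d)$ for some $d\ge2$.
\end{enumerate}
\end{teo}

\begin{proof}
We have $N_{k,d}\asymp(1+k)^{d-1}$. For $m\ge1$, whichever of $\lambda_0(m)$ and $\lambda_1(m)$ is nonzero has order $m^{-d/2}$. By \eqref{ratios}, $\lambda_k(m)$ is nonincreasing in $k$ within each parity class, and so is $\widehat\psi_k$. In particular $\lambda_k(m)\le Cm^{-d/2}$.

If $k$ is large and $m\ge k^2$ has the parity of $k$, then also $\lambda_k(m)\ge cm^{-d/2}$. Indeed, $\lambda_k(m)$ is reached from $\lambda_0(m)$ or $\lambda_1(m)$ through at most $k/2$ ratios, each at least $1-(2k+d)/k^2$. Finally, Lemma \ref{proj} gives
\begin{equation}\label{ptail}
\sum_{k>t}p_m(k)\le Ce^{-ct^2/m},\qquad m\ge1 .
\end{equation}

Assume 1. By \eqref{ptail} and \eqref{laplace}, $\sum_{j>t}N_{j,d}\widehat\psi_j\le Ct^{-2\nu}$. Taking $t=\lfloor k/2\rfloor$ and using monotonicity gives $\widehat\psi_k\le Ck^{-2\nu-d}$ for large $k$. If $p$ is the parity of $k$ and $R$ is a large constant, then for large $k$
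\[
\widehat\psi_k\ge c\,(Rk^2)^{-d/2}\big(T_p(k^2)-T_p(Rk^2)\big)\ge c\,k^{-2\nu-d}.
\]
Every $\widehat\psi_k$ is positive, since infinitely many $b_m$ of each parity are. This proves 2, which implies 3.

Assume 3. For $t\ge1$ and $m\ge Rt^2$, with $R$ large, we have $\sum_{k\le t}p_m(k)\le C(t^2/m)^{d/2}\le1/2$. Thus
\[
T(Rt^2)\le2\sum_{k>t}N_{k,d}\widehat\psi_k\le Ct^{-2\nu},
\]
which is the upper bound in 1. Using this with \eqref{ptail} and \eqref{laplace}, we find for each parity $p$ and each $\varepsilon>0$ that
\[
ct^{-2\nu}\le\sum_{k>t,\ k\equiv p}N_{k,d}\widehat\psi_k
\le T_p(\varepsilon t^2)+C\!\!\sum_{1\le m<\varepsilon t^2}\!\!b_me^{-ct^2/m}
\le T_p(\varepsilon t^2)+Ce^{-c/(2\varepsilon)}t^{-2\nu}.
\]
A small fixed $\varepsilon$ gives the lower bound in 1.
\end{proof}

We call such a $\psi$ a \emph{Sobolev kernel of index $\nu$}.

\section{Optimal Cubature in Every Dimension}\label{sec4}

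\subsection{One Rule for All Kernels}

The main theorem concerns the seminorms in \eqref{disc}, so no kernel appears in its statement.

\begin{teo}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $n\ge1$ and $0<a\le1$, and let $P$ be a probability measure on $\S^d$.
\begin{enumerate}
\item If $P\ge a\sigma$ and $an\ge1$, there is an equal-weight rule $Q$ with $n$ nodes such that
\[
\|Q-P\|_{[m]}^2\le\frac Cn\exp\Big(-\frac{c\,\ell(an,d)}m\Big)\qquad\text{for all }m\ge1 .
\]
\item If $P\le\sigma/a$, then every rule $Q$ with $n$ nodes and real weights with $|\sum_iw_i-1|\le1/10$ satisfies
\[
\|Q-P\|_{[m]}^2\ge\frac1{30n}\qquad\text{for all even }m\ge C\ell(n/a,d).
\]
\end{enumerate}
\end{teo}

\begin{proof}
Statement 1 is the substantial part, and it is proved in Appendix \ref{appA}. Statement 2 combines the moment argument of Bilyk and Brauchart (2025) with the Schur product inequality of Vyb\'iral (2020).

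Put $v_i=x_i^{\otimes m/2}$. The symmetric matrix $\sum_iw_iv_iv_i^\top$ has rank at most $n$, trace $\sum_iw_i$ and Frobenius norm $\|Q\|_{[m]}$. Hence $\|Q\|_{[m]}\ge0.9/\sqrt n$. By Lemma \ref{index}, $\|P\|_{[m]}^2\le\mu_m/a\le1/(2n)$. The triangle inequality finishes the proof, as $(0.9-2^{-1/2})^2>1/30$.
\end{proof}

\begin{tcolorbox}[title=Discrepancy and the Schoenberg Tail]
For each $n$ and $d$, one equal-weight rule $Q$ satisfies, for every $\psi\in\Psi_\infty$,
\[
\frac1{30}\,T_0\big(C\ell(n,d)\big)\le n\,D_\psi(Q,\sigma)^2\le C\sum_{m\ge1}b_m\,e^{-c\,\ell(n,d)/m}.
\]
The lower bound holds for every $n$-node rule whose weights sum to one.
\end{tcolorbox}

\begin{cor}\label{rate}
Let $d,n\ge2$, and let $P$ have a density with $|\log(\mathrm dP/\mathrm d\sigma)|\le\min(d,\frac12\log n)$. For every Sobolev kernel $\psi$ of index $\nu$,
\[
\inf_QD_\psi(Q,P)^2\asymp\frac1{n\,\ell(n,d)^{\nu}},
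\]
with constants depending only on $\psi$. The infimum may be taken over $n$-node rules with equal weights, or with real weights summing to one, or, if $b_0>0$, with arbitrary real weights. The upper bound is attained by an equal-weight rule independent of $\psi$.
\end{cor}

\begin{proof}
Take $\log(1/a)=\min(d,\frac12\log n)$. By Lemma \ref{index}, $\ell(an,d)\asymp\ell(n,d)\asymp\ell(n/a,d)$. Insert Theorem \ref{main} into \eqref{disc}, and use \eqref{laplace} and Theorem \ref{sob}. If $|\sum_iw_i-1|>1/10$, the term $m=0$ alone gives $D_\psi^2\ge b_0/100$.
\end{proof}

For uniform $P$, the mean squared discrepancy of Monte Carlo is $(1-\widehat\psi_0)/n$. So when $n$ is bounded by a fixed power of $d$, no rule in Corollary \ref{rate} improves on Monte Carlo by more than a constant factor. The classical rate sets in when $n$ is exponential in $d$, and it then carries the favourable factor $d^{-\nu}$.

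\subsection{Explicit Constants in High Dimensions}

Let $e_\psi(n,d)$ be the minimum of $D_\psi(Q,\sigma)$ over equal-weight rules with $n$ nodes. Let $m_*(n,d)$ be the least even $m$ with $\mu_m\le1/n$.

\begin{teo}\label{sharp}
Suppose that $b_m\sim A\nu\,m^{-1-\nu}$, with $A,\nu>0$. Let $d\to\infty$ and $\log n/\log d\to\infty$.
\begin{enumerate}
\item We have
\[
(A-o(1))\,m_*(n,d)^{-\nu}\le n\,e_\psi(n,d)^2\le(A+o(1))\,\ell(n,d)^{-\nu}.
\]
\item If moreover $n^{1/d}\to\infty$, then
\[
Ae^{\nu}-o(1)\le d^{\nu}n^{1+2\nu/d}\,e_\psi(n,d)^2\le Ae^{2\nu}+o(1).
\]
\end{enumerate}
\end{teo}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\section{Parametric Families and Their Optimal Discrepancies}\label{sec5}

Each kernel in this section satisfies $b_m\sim A\nu\,m^{-1-\nu}$. It is therefore a Sobolev kernel of index $\nu$, and both Corollary \ref{rate} and Theorem \ref{sharp} apply. It remains to find $A$.

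\subsection{The Mat\'ern Class}

The chordal Mat\'ern kernel with parameters $\nu,\alpha>0$ is the Gaussian scale mixture
\[
K(x,y)=\frac1{\Gamma(\nu)}\int_0^\infty s^{\nu-1}\exp\Big(-s-\frac{1-x\cdot y}{2\alpha^2s}\Big)\dd s .
\]
Substituting $z=1/(2\alpha^2s)$ and expanding in $x\cdot y$ gives
\[
b_m=\frac{(2\alpha^2)^{-\nu}}{\Gamma(\nu)\,m!}\int_0^\infty z^{m-\nu-1}e^{-z-1/(2\alpha^2z)}\dd z\sim\frac{(2\alpha^2)^{-\nu}}{\Gamma(\nu)}\,m^{-1-\nu}.
\]
Thus $A=(2\alpha^2)^{-\nu}/\Gamma(\nu+1)$. Since $b_0>0$, the lower bound of Corollary \ref{rate} holds for arbitrary weights.

\subsection{The $\mathcal F$ Class}

The family of Alegr\'ia et al.\ (2021), with parameters $\tau,\alpha,\nu>0$, has
\[
b_m=\frac{\Gamma(\nu+\alpha)\Gamma(\nu+\tau)}{\Gamma(\alpha)\Gamma(\nu)\Gamma(\tau)}\,
\frac{\Gamma(m+\tau)\Gamma(m+\alpha)}{\Gamma(m+\alpha+\nu+\tau)\,m!}.
\]
Stirling's formula gives $A=\Gamma(\nu+\alpha)\Gamma(\nu+\tau)/\big(\Gamma(\alpha)\Gamma(\tau)\Gamma(\nu+1)\big)$. Again $b_0>0$.

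\subsection{The Spherical Cap Discrepancy}

The $L_2$ cap discrepancy of an equal-weight rule is defined by
\[
D_{\rm cap}(Q)^2=\int_{-1}^1\int_{\S^d}\big|(Q-\sigma)\{y:x\cdot y\ge h\}\big|^2\dd\sigma(x)\dd h .
\]

\begin{prop}
The minimum of $D_{\rm cap}$ over $n$ nodes on $\S^d$ satisfies the following.
\begin{enumerate}
\item For all $n,d\ge2$, with absolute constants,
\[
\min D_{\rm cap}^2\asymp\frac1{n\sqrt{d\,\ell(n,d)}} .
\]
In particular $\min D_{\rm cap}\asymp d^{-1/2}n^{-1/2-1/(2d)}$ for $n\ge4^d$.
\item If $d\to\infty$ and $n^{1/d}\to\infty$, then
\[
\frac{\sqrt e}\pi-o(1)\le d\,n^{1+1/d}\min D_{\rm cap}^2\le\frac e\pi+o(1).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $K(x,y)=1-\sqrt{1-x\cdot y}$. Then $b_m\sim m^{-3/2}/(2\sqrt\pi)$, so $\nu=1/2$ and $A=\pi^{-1/2}$. Stolarsky's invariance principle (see Bilyk and Brauchart, 2025, equations (6)--(8)) states that
\[
D_{\rm cap}(Q)^2=\frac{\sqrt2\,\Gamma(\frac{d+1}2)}{d\sqrt\pi\,\Gamma(\frac d2)}\,D_\psi(Q,\sigma)^2 .
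\]
The prefactor is asymptotic to $(\pi d)^{-1/2}$. Apply Corollary \ref{rate} and Theorem \ref{sharp}.
\end{proof}

The constant $\sqrt e/\pi$ is the large-$d$ limit of the bound of Bilyk and Brauchart, so the new content lies in the upper bounds. The classical construction, with one random point in each cell of an equal-area partition, cannot give them. At least half of each cell lies at distance $cn^{-1/d}$ or more from any given point. The mean of $D_{\rm cap}^2$ is therefore at least $cd^{-1/2}n^{-1-1/d}$, which for $n\ge4^d$ is too large by a factor of order $\sqrt d$.

\section{Discussion}\label{sec6}

For Sobolev kernels on the Hilbert sphere, the Schoenberg tail determines both the native space and the order of the optimal cubature error. The dimension enters only through the index $\ell(n,d)$ at which the tail is evaluated.

Three limitations remain. First, Theorem \ref{main} is an existence result, and we do not give an efficient algorithm. Second, Theorem \ref{sharp} leaves a gap between two thresholds: $\ell$ counts degrees of freedom, while $m_*$ comes from a moment obstruction. We do not know the exact constant. Third, kernels such as the Wendland functions of small support do not belong to $\Psi_\infty$. A uniform theory for them would first require a choice of how their parameters grow with $d$.

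\appendix

\section{Construction of the Rule}\label{appA}

We round the target measure to points by repeated halving, keeping all the seminorms $\|\cdot\|_{[m]}$ at Monte Carlo size. We then move a small reserve of points so that the rule becomes exact on $\Pi_t$. Exactness forces the decay for small $m$, through Lemma \ref{proj}.

Until the last step, $t\ge1$ is fixed and $M=\dim\Pi_t$. We write $\nabla$ for the tangential gradient, and we identify functionals on $\Pi_t$ with elements of $\Pi_t$.

\subsection{Balancing Lemmas}

For a probability measure $\varpi$ on a Euclidean space, let $\Delta(\varpi,v)\in[0,1]$ be the total variation distance between $\varpi$ and its translate by $v$. It is even and subadditive in $v$, and subadditive over product measures.

The first lemma is the form given by Karingula and Lovett (2026, Lemma 1.4) to the method of Guo, Fang and Lu (2026). They state it for finite supports, and we repeat their proof for general measures.

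\begin{lemma}\label{balance}
Let $\varpi$ have a finite mean $b$, and let $\Delta(\varpi,6v_j)\le1/3$ for $j=1,\dots,N$. Then there are signs $\varepsilon_j$ with $b+\sum_j\varepsilon_jv_j\in\conv\supp\varpi$.
\end{lemma}

\begin{proof}
We use induction on $N$, in all dimensions at once. The case $N=0$ is standard. Let $\varpi_\pm$ be the translates of $\varpi$ by $\pm3v_N$. With one extra coordinate, put
\[
\varpi'=\tfrac12(\varpi_+\vee\varpi_-)\otimes\delta_0+\tfrac12(\varpi_+\wedge\varpi_-)\otimes\delta_1 .
\]
This is a probability measure with mean $(b,q)$, where $q=\frac12(1-\Delta(\varpi,6v_N))\ge\frac13$. Sorting a pair of numbers is an $\ell_1$ contraction, so $\Delta(\varpi',(v,0))\le\Delta(\varpi,v)$ for all $v$. By induction, $(z,q)$ is a convex combination of points of $\supp\varpi'$, for some $z=b+\sum_{j<N}\varepsilon_jv_j$.

If $(y,0)\in\supp\varpi'$, then at least one of $y\pm3v_N$ lies in $\supp\varpi$. If $(y,1)\in\supp\varpi'$, then both do. Points of the second kind have total weight $q$ in the combination. Hence $z+sv_N\in\conv\supp\varpi$ for all $s$ in a closed subinterval of $[-3,3]$ of length $6q\ge2$. Such an interval contains $1$ or $-1$.
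\end{proof}

\begin{lemma}\label{zonoid}
Let $O(d+1)$ act orthogonally on a space $V$ of dimension at most $M$, and let $\mathcal O$ be an orbit spanning $V$. Let $Z$ be the convex body whose support function $h_Z(f)$ is the average of $|\langle u,f\rangle|$ over $u\in\mathcal O$. Then, for $R>0$, $s\ge0$ and $v\in\conv\mathcal O$,
\[
\vol\big(RZ\cap(RZ+sv)\big)\ge\Big(1-\frac{sM}{2R}\Big)\vol(RZ).
\]
\end{lemma}

\begin{proof}
Let $S_Z$ be the surface area measure of $Z$. Fubini's theorem and Cauchy's projection formula give
\[
\vol\big(Z\setminus(Z+v)\big)\le\tfrac12\int|\langle v,f\rangle|\dd S_Z(f),\qquad v\in V .
\]
The right side is an invariant seminorm in $v$. On $\mathcal O$ it therefore equals its average, which is $\frac12\int h_Z\dd S_Z=\frac12(\dim V)\vol Z$. The claim follows by convexity and scaling.
\end{proof}

The next lemma leads to an equal-weight discretisation of the $L_1$ norm with $O(M)$ points. We do not claim that consequence as new. Reis and Rothvoss (2026) obtained linear-size weighted discretisations, and the use of volumes of Minkowski differences is taken from their work. Equal weights are treated in arXiv:2612.13781. We give a proof because we need a form that can be combined with other constraints.

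\begin{lemma}\label{absval}
Let $x_1,\dots,x_N\in\S^d$, $H\ge1$ and $0<\gamma\le H^{-2}$. There is a probability measure $\varpi$ on $\R^N$, with finite mean $b$, such that $\Delta(\varpi,e_i)\le2/H$ and $b_i\le2H^2\gamma$ for all $i$, and which is supported in the closed convex set
\[
\Big\{s:\ \sum_is_i|f(x_i)|\ge-\frac M\gamma\|f\|_1\ \text{ for all }f\in\Pi_t\Big\}.
\]
\end{lemma}

\begin{proof}
Let $u_i\in\Pi_t$ represent evaluation at $x_i$, and let $I_i=[-u_i/2,u_i/2]$. Apply Lemma \ref{zonoid} to the orbit of point evaluations, for which $h_Z(f)=\|f\|_1$. Put $Z_0=\frac M{2\gamma}Z$.

Let $r_1,\dots,r_N$ be independent exponential variables of mean $H$. Writing $E\ominus F=\{y:y+F\subset E\}$, define
\[
Z_i=(Z_{i-1}\ominus r_iI_i)+HI_i .
\]
This operation preserves inclusions and commutes with translations. It also preserves the expected volume of every compact convex set. Indeed, a chord parallel to $u_i$ of length $l$, in units of $u_i$, acquires the expected length
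\[
\int_0^l(l-r+H)\,e^{-r/H}\,\frac{\mathrm dr}H=l .
\]
Weighting the law of $r$ by $\vol Z_N/\vol Z_0$ therefore gives a new probability law. Let $\varpi$ be the resulting law of $s=(H-r_i)_{i\le N}$. Its mean is finite because the weight is bounded.

If $Z_N$ is nonempty, it is convex and symmetric, so
\[
0\le h_{Z_N}(f)\le\frac M{2\gamma}\|f\|_1+\frac12\sum_is_i|f(x_i)| .
\]
This proves the statement about the support.

Fix $i$ and a number $r\ge0$. The first $i-1$ operations send $Z_0\cap(Z_0+ru_i)$ into $Z_{i-1}\cap(Z_{i-1}+ru_i)$, which is a translate of $Z_{i-1}\ominus rI_i$. By Lemma \ref{zonoid},
\[
\E\vol(Z_{i-1}\ominus rI_i)\ge(1-\gamma r)\vol Z_0 .
\]
Adding $HI_i$ cannot decrease the volume, and the later operations preserve its expectation. Under the new law, the density of $r_i$ is thus at least $(1-\gamma r)H^{-1}e^{-r/H}$. It follows that $r_i$ has mean at least $H-2H^2\gamma$, which is the bound on $b_i$. It also follows that $r_i<1$ has probability at most $1/H+H\gamma\le2/H$. The joint density is nonincreasing in $r_i$ on $[0,\infty)$, so this probability equals $\Delta(\varpi,e_i)$.
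\end{proof}

The following maximal inequality is what allows one rule to serve all kernels.

\begin{lemma}\label{maximal}
Let $x_1,\dots,x_N\in\S^d$, and let $s_i$ be independent symmetric variables with $|s_i|\le1$. Then
\[
\E\sup_{m\ge1}\Big\|\sum_is_i\delta_{x_i}\Big\|_{[m]}^2\le CN .
\]
\end{lemma}

\begin{proof}
The squared seminorm is $\sum_is_i^2+2\sum_{i<j}s_is_j(x_i\cdot x_j)^m$. Split the pairs into two lists according to the sign of $x_i\cdot x_j$, and order each list by decreasing $|x_i\cdot x_j|$. By Abel summation, the contribution of a list is bounded in absolute value, for every $m$, by the largest absolute partial sum of the products $s_is_j$ along that list.

We bound this maximum by the classical dyadic argument. Pad the list with zeros to length $2^h\le N^2$. Conditionally on the $|s_i|$, a sum of $q$ terms is a Rademacher chaos of degree two. Its fourth moment is at most $81q^2$, by the inequality of Bonami (1970). Each partial sum uses at most one dyadic block of each length $2^l$. The expected maximum is therefore at most
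\[
\sum_{l=0}^h\big(2^{h-l}\cdot81\cdot4^l\big)^{1/4}\le C2^{h/2}\le CN. \qedhere
\]
\end{proof}

\subsection{Rounding a Measure to Points}

\begin{lemma}\label{partition}
Let $\eta\ge M\sigma$ be a measure of integer mass $n$. Then $\eta$ is a sum of $n$ probability measures whose supports have geodesic diameter at most $12\pi d/t$.
\end{lemma}

\begin{proof}
Let $r=2\pi M^{-1/d}$, so that $r\le2\pi d/t$ by \eqref{binom}. If $r\ge\pi$, take $n$ copies of $\eta/n$. Otherwise take the Voronoi partition of a maximal $r$-separated set. Each cell lies within $r$ of its centre and contains an open cap of radius $r/2$. That cap has $\sigma$-measure at least $(r/2\pi)^d=1/M$, so each cell has $\eta$-mass at least one.

The graph joining centres at distance at most $2r$ is connected. Choose a rooted spanning tree and work from the leaves to the root. Each non-root cell passes to its parent a portion of its \emph{original} measure, of mass less than one. The portion is chosen so that the cell retains an integer total, including what it has received. The root then has an integer total too. Each resulting measure lives within $3r$ of its centre, and we divide it into equal parts of mass one.
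\end{proof}

\begin{prop}\label{round}
Let $\eta=\eta_1+\dots+\eta_n$, where the $\eta_i$ are probability measures with supports of diameter at most $\rho$, and $\rho>0$. There are points $x_i\in\supp\eta_i$ such that $\alpha=\sum_i\delta_{x_i}-\eta$ has the following properties.
\begin{enumerate}
\item $\|\alpha\|_{[m]}\le C\sqrt n$ for all $m\ge1$.
\item $|\int f\dd\alpha|\le C\rho Md^{-1/2}\|\nabla f\|_1$ for all $f\in\Pi_t$.
\item If $\eta=n\sigma$ and $n\ge CM$, then $\frac n2\|f\|_1\le\sum_i|f(x_i)|\le\frac{3n}2\|f\|_1$ for all $f\in\Pi_t$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{One halving.} Let $N$ be even, and let $x_1,\dots,x_N$ satisfy $\theta(x_{2j-1},x_{2j})\le\rho$ for all $j$. Put $H=270$ and $v_j=e_{2j-1}-e_{2j}\in\R^N$. We use three probability measures.

Let $\varpi_1$ be the uniform measure on $[-H,H]^N$, conditioned on the symmetric closed convex set
\[
\Big\{s:\ \sup_{m\ge1}\Big\|\sum_is_i\delta_{x_i}\Big\|_{[m]}\le C\sqrt N\Big\}.
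\]
By Lemma \ref{maximal}, an absolute $C$ makes the probability of this set at least $1-1/H$. Then $\Delta(\varpi_1,e_i)\le1/(2H)+2/H\le3/H$.

Next apply Lemma \ref{zonoid} to the mean-zero polynomials in $\Pi_t$ and the orbit of unit tangential derivatives at points. Here $h_Z(f)\le d^{-1/2}\|\nabla f\|_1$. Let $\varpi_2$ be uniform on $H\rho MZ$. The functional $u_j:f\mapsto f(x_{2j-1})-f(x_{2j})$ is an integral of unit derivatives along an arc of length at most $\rho$. Hence $\Delta(\varpi_2,u_j)\le1/H$. Both $\varpi_1$ and $\varpi_2$ have mean zero.

If $N\ge H^4M$, let $\varpi_3$ be given by Lemma \ref{absval} with $\gamma=\sqrt{M/N}$. Otherwise omit the factors $\varpi_3$ below.

Apply Lemma \ref{balance} to $\varpi_1\otimes\varpi_2\otimes\varpi_3\otimes\varpi_3$ and the vectors $(v_j,u_j,v_j,-v_j)$. This is allowed, since $6(6+1+4+4)/H=1/3$. We obtain signs $\chi_i$, opposite within each pair, such that for all $m\ge1$ and $f\in\Pi_t$
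\begin{equation}\label{half1}
\Big\|\sum_i\chi_i\delta_{x_i}\Big\|_{[m]}\le C\sqrt N,\qquad
\Big|\sum_i\chi_if(x_i)\Big|\le H\rho Md^{-1/2}\|\nabla f\|_1 .
\end{equation}
When $N\ge H^4M$, both $b+\chi$ and $b-\chi$ lie in the convex set of Lemma \ref{absval}, where $b$ is the mean of $\varpi_3$. Thus
\begin{equation}\label{half2}
\Big|\frac1N\sum_i\chi_i|f(x_i)|\Big|\le\sqrt{\frac MN}\Big(\|f\|_1+\frac{2H^2}N\sum_i|f(x_i)|\Big).
\end{equation}

\emph{Iteration.} By compactness it suffices to prove the proposition with Statement 1 restricted to $m\le m_1$, with constants independent of $m_1$. For large $k$, choose $2^k$ points in each $\supp\eta_i$ and give every point mass $2^{-k}$. Call the resulting measure $\beta_k$. The points can be chosen so that $\beta_k\to\eta$ weakly.

Fix $k$ so large that $\beta_k-\eta$ obeys Statements 1 and 2 with $C=1$. If $\eta=n\sigma$, we also require that $n^{-1}\int|f|\dd\beta_k\in[\frac34,\frac54]$ for all $f\in\Pi_t$ with $\|f\|_1=1$. This is possible because these $f$ form a compact family.

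Pair the points within each of the $n$ groups, keep those with $\chi_i=1$, and double their masses. Repeating this gives $\beta_{k-1},\dots,\beta_0$, where $\beta_0$ has one unit mass in each group. Each difference $\beta_{j-1}-\beta_j$ equals $2^{-j}\sum_i\chi_i\delta_{x_i}$, a sum over $N=n2^j$ points. Summing \eqref{half1} over $j$ proves Statements 1 and 2.

For Statement 3, let $\|f\|_1=1$ and $a_j=n^{-1}\int|f|\dd\beta_j$. By \eqref{half2},
\[
|a_{j-1}-a_j|\le2^{-j/2}\sqrt{M/n}\,(1+2H^2a_j).
\]
If $n\ge CM$, downward induction keeps every $a_j$ in $[\frac12,\frac32]$.
\end{proof}

\subsection{Proof of Theorem \ref{main}, Statement 1}

\emph{Step 1: a reserve of points.} Let $\rho=12\pi d/t$ and $n_0=C_0dM$, where $C_0$ is a large absolute integer. Assume for now that $an\ge3n_0$.

Apply Lemma \ref{partition} and Proposition \ref{round} to $n_0\sigma=\sigma_1+\dots+\sigma_{n_0}$. We obtain points $z_i\in\supp\sigma_i$ with
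\begin{equation}\label{mz}
\frac{n_0}2\|F\|_1\le\sum_i|F(z_i)|\le\frac{3n_0}2\|F\|_1,\qquad F\in\Pi_t .
\end{equation}
This extends to polynomials with values in a Euclidean space, by averaging over their one-dimensional projections.

By the Hahn--Banach theorem there is a function $g$, with $|g|\le3n_0/2$, such that $\sum_if(z_i)=\int fg\dd\sigma$ on $\Pi_t$. The measure $\eta=nP-g\sigma$ has mass $n-n_0$ and satisfies $\eta\ge M\sigma$. Round it, by Lemma \ref{partition} and Proposition \ref{round}, to points $x_1,\dots,x_{n-n_0}$. Put $\alpha=\sum_i\delta_{x_i}-\eta$ and $\kappa=1/(8t\sqrt d)$. If $C_0$ is large enough, then for $m\ge1$ and $f\in\Pi_t$
\begin{equation}\label{alpha}
\|\alpha\|_{[m]}\le C\sqrt n,\qquad
\Big|\int f\dd\alpha\Big|\le\frac{CM\sqrt d}t\|\nabla f\|_1\le\frac{n_0\kappa}4\|\nabla f\|_1 .
\end{equation}

\emph{Step 2: exactness on $\Pi_t$.} We move the $z_i$ so as to cancel $\alpha$ on $\Pi_t$. The idea of combining a sampling inequality with a topological argument comes from Bondarenko, Radchenko and Viazovska (2013).

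Let $L=(x_p\partial_q-x_q\partial_p)_{p<q}$ be the vector of angular derivatives. Its components preserve $\Pi_t$, and $|Lf|=|\nabla f|$. For Euclidean-valued $F$ of degree at most $t$, we claim that
\begin{equation}\label{bern}
\|LF\|_1\le2t\sqrt d\,\|F\|_1 .
\end{equation}
To see this, let $v$ be a uniform unit tangent vector at $x$. Then $X=|\partial_vF(x)|$ has $\E X^2=|LF(x)|^2/d$ and $\E X^4\le3(\E X^2)^2$. H\"older's inequality gives $|LF(x)|\le\sqrt{3d}\,\E X$. On each great circle, the Bernstein--Zygmund inequality gives $\int|F'|\le t\int|F|$, the vector case following as in Step 1. Averaging over great circles proves \eqref{bern}.

Identify a vector $U=(U_{pq})_{p<q}$ with the skew matrix generating the vector field $U\cdot L$. Then $\theta(z,e^Uz)\le|U|$, and $f(e^Uz)=\sum_k(U\cdot L)^kf(z)/k!$ for $f\in\Pi_t$. On the compact convex set $\mathcal U=\{(U_i)_{i\le n_0}:|U_i|\le\kappa\}$ write
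\[
\sum_i\big(f(e^{U_i}z_i)-f(z_i)\big)=\mathcal A_U(f)+\mathcal R_U(f),\qquad
\mathcal A_U(f)=\sum_iU_i\cdot Lf(z_i).
\]
Since $2t\sqrt d\,\kappa=1/4$, \eqref{mz} and \eqref{bern} give
\[
|\mathcal R_U(f)|\le\frac{3n_0}2\sum_{k\ge2}\frac{\kappa^k}{k!}\|L^kf\|_1
\le\frac{3n_0\kappa}2\|\nabla f\|_1\sum_{k\ge2}\frac{4^{1-k}}{k!}
\le\frac{n_0\kappa}4\|\nabla f\|_1 .
\]
The compact convex set $\{\mathcal A_W:W\in\mathcal U\}$ has support function $\kappa\sum_i|Lf(z_i)|$, which is at least $\frac12n_0\kappa\|\nabla f\|_1$ by \eqref{mz}. In view of \eqref{alpha}, this set contains the functional $-\alpha-\mathcal R_U$ for every $U\in\mathcal U$. So the map
\[
U\mapsto\{W\in\mathcal U:\ \mathcal A_W=-\alpha-\mathcal R_U\text{ on }\Pi_t\}
\]
has nonempty convex values and a closed graph. Kakutani's theorem provides a fixed point $U$.

Let $y_i=e^{U_i}z_i$, and let $Q$ be the equal-weight rule on all the $x_i$ and $y_i$. Then $Q-P$ annihilates $\Pi_t$, and
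\[
n(Q-P)=\alpha+\beta,\qquad \beta=\sum_i\delta_{y_i}-g\sigma .
\]

\emph{Step 3: the cost of the reserve.} Define
\[
\|\beta\|_{[m],t}^2=\sum_{k>t}\lambda_k(m)\sum_l\Big(\int Y_{k,l}\dd\beta\Big)^2\le\|\beta\|_{[m]}^2 .
\]
Exactness and \eqref{alpha} give
\begin{equation}\label{total}
n\|Q-P\|_{[m]}=\|\alpha+\beta\|_{[m],t}\le C\sqrt n+\|\beta\|_{[m],t}.
\end{equation}
If $t<d$, we use the total variation of $\beta$. Since $B_t\ge d+1\ge3$, it gives $\|\beta\|_{[m],t}^2\le(5n_0/2)^2\le B_t^{\,C}$.

Now let $t\ge d$, and put $m_0=t^2/d\le\ell_t-2$. By Statement 1 of Lemma \ref{proj}, it suffices to bound $\|\beta\|_{[m],t}$ for $m\ge m_0$. With $\varphi(x,y)=\arccos|x\cdot y|$, we then have $|x\cdot y|^m\le e^{-m_0\varphi(x,y)^2/2}$.

Each $y_i$ lies within $\rho+\kappa\le Cd/t$ of every $z\in\supp\sigma_i$. Thus $\varphi(x,z)^2\le2\varphi(x,y_i)^2+Cd^2/t^2$. Integrating over $\sigma_i$ and summing over $i$, we obtain for each $x$
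\[
\int e^{-m_0\varphi(x,y)^2/2}\dd|\beta|(y)\le e^{Cd}\,n_0\int e^{-m_0\varphi(x,z)^2/4}\dd\sigma(z).
\]
As $\int_0^\pi\sin^{d-1}\varphi\dd\varphi\ge2/d$, the last integral is at most
\[
d\int_0^\infty e^{-m_0\varphi^2/4}\varphi^{d-1}\dd\varphi=\Gamma(1+d/2)\,(4/m_0)^{d/2}\le(2d/t)^d .
\]
Using $n_0\le CdB_t$ and $B_t\le(2et/d)^d$, we conclude that
\[
\|\beta\|_{[m],t}^2\le n_0^2\,(Cd/t)^d\le C^dB_t .
\]

The number $3n_0$ obeys the same bounds, namely $B_t^{\,C}$ for $t<d$ and $C^dB_t$ for $t\ge d$. By Statement 1 of Lemma \ref{index}, there is an absolute integer $J$ such that these bounds are at most $B_{Jt}$. So if $an\ge B_{Jt}$, the assumption of Step 1 holds, and \eqref{total} gives
\begin{equation}\label{flat}
Q-P\ \text{annihilates }\Pi_t,\qquad \|Q-P\|_{[m]}^2\le C/n\quad\text{for all }m\ge1 .
\end{equation}

\emph{Step 4: conclusion.} Choose $t=\lfloor t(an)/J\rfloor$, so that $\ell_t\ge\ell(an,d)/J^2$. If $t\ge1$, we have just constructed a rule satisfying \eqref{flat}. If $t=0$, such a rule comes directly from Statement 1 of Proposition \ref{round}, with every $\eta_i=P$.

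For $6m\le\ell_t$, exactness and Statement 2 of Lemma \ref{proj} give
\[
\|Q-P\|_{[m]}^2\le e^{-d\ell_t/(18m)}\,\|Q-P\|_{[3m]}^2\le\frac Cn\,e^{-c\,\ell(an,d)/m}.
\]
For $6m>\ell_t$, the ratio $\ell(an,d)/m$ is at most $6J^2$, and \eqref{flat} suffices. \qed

\section{Proof of Theorem \ref{sharp}}\label{appB}

In the stated limit, both $t(n)$ and $m_*=m_*(n,d)$ tend to infinity. We have
\[
B_t/B_{t-1}=1+d/t,\qquad \mu_m/\mu_{m+2}=1+d/(m+1),\qquad (1+d/t)^t\ge2^{\min(t,d)} .
\]
So changing $t$ or $m$ by a fixed proportion changes $B_t$ or $\mu_m$ by a factor tending to infinity. For fixed $\varepsilon>0$ it follows that
\begin{equation}\label{stable}
\ell(\varepsilon n,d)\sim\ell(n,d),\qquad n\mu_m\to0\quad\text{for even }m\ge(1+\varepsilon)m_* .
\end{equation}

\subsection*{Statement 1: the lower bound}

We follow Bilyk and Brauchart (2025). Fix $\varepsilon\in(0,1)$, let $m_1$ be the least even integer with $m_1\ge(1+\varepsilon)m_*$, and put
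\[
h(u)=(1-\varepsilon)A\nu\sum_{m\ge m_1}m^{-1-\nu}u^m .
\]
Eventually the coefficients of $h$ are at most the $b_m$. Pairing consecutive terms shows that $h\ge0$ on $[-1,1]$. By \eqref{disc}, every equal-weight rule satisfies
\[
D_\psi(Q,\sigma)^2\ge\frac1{n^2}\sum_{i,j}h(x_i\cdot x_j)-\iint h(x\cdot y)\dd\sigma\dd\sigma\ge h(1)\Big(\frac1n-\mu_{m_1}\Big).
\]
Now use $h(1)\sim(1-\varepsilon)Am_1^{-\nu}$ and \eqref{stable}, and let $\varepsilon\to0$.

\subsection*{Statement 1: the upper bound}

We place most of the nodes with no loss in the constant, by a variational form of iterated rounding (compare Bansal, 2019). Theorem \ref{main} then supplies the rest.

Fix $\varepsilon\in(0,1/4)$ and let $t=t(\varepsilon^2n/2)$, so that $M=\dim\Pi_t\le\varepsilon^2n$. Let $K^\perp$ be the part of $K$ in degrees above $t$. Its value on the diagonal is
\[
\tau=\sum_mb_m\sum_{k>t}p_m(k)>0 .
\]
To estimate $\tau$, fix $\delta\in(0,1/2)$ and split the sum over $m$ into three ranges.
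\begin{itemize}
\item The terms with $6m\le\ell_t$ contribute $O((d\ell_t)^{-\nu})$, by Lemma \ref{proj} and \eqref{laplace}.
\item For $\ell_t/6<m\le(1-\delta)\ell_t$, Statement 3 of Lemma \ref{proj} and Chebyshev's inequality give $\sum_{k>t}p_m(k)\le2/(\delta^2d)$. These terms contribute $o(\ell_t^{-\nu})$.
\item The remaining terms contribute at most $T((1-\delta)\ell_t)\sim A((1-\delta)\ell_t)^{-\nu}$.
\end{itemize}
Since $\delta$ is arbitrary, \eqref{stable} yields
\begin{equation}\label{tau}
\tau\le(A+o(1))\,\ell(n,d)^{-\nu}.
\end{equation}

By Tchakaloff's theorem, $(1-\varepsilon)n\sigma$ has a finite positive cubature formula of any degree $t'>t$. Repeating nodes, we may assume that its weights $w_i^0$ are at most one. On these nodes $x_1,\dots,x_N$, minimise
\[
\Phi(w)=\sum_{i,j}w_iw_jK^\perp(x_i,x_j)+(1+\varepsilon)\tau\sum_iw_i(1-w_i)
\]
over those $w\in[0,1]^N$ for which $\sum_iw_i\delta_{x_i}$ agrees with $(1-\varepsilon)n\sigma$ on $\Pi_t$.

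At $w^0$, the first sum is at most $n^2\sum_{k>t'}N_{k,d}\widehat\psi_k$, which is below $\varepsilon^2\tau n$ for large $t'$. The second term is at most $(1-\varepsilon^2)\tau n$. Hence a minimiser $w$ has $\Phi(w)\le\tau n$.

Let $S=\{i:0<w_i<1\}$, and let $G$ be the positive semidefinite matrix of $K^\perp$ on $S$. By minimality, $G-(1+\varepsilon)\tau I$ is nonnegative on a subspace of $\R^S$ of codimension at most $M$. Therefore
\[
|S|\tau=\operatorname{tr}G\ge(|S|-M)(1+\varepsilon)\tau,
\]
which gives $|S|\le2M/\varepsilon\le2\varepsilon n$.

Keep the nodes with $w_i=1$. The number of nodes still to be chosen is $n'=\varepsilon n+\sum_{i\in S}w_i\le3\varepsilon n$. The probability measure
\[
P'=\frac1{n'}\Big(\varepsilon n\sigma+\sum_{i\in S}w_i\delta_{x_i}\Big)
\]
satisfies $P'\ge(\varepsilon n/n')\sigma$. Let $Q'$ be the $n'$-node rule that Theorem \ref{main} gives for $P'$, and let $Q$ be the equal-weight rule on all $n$ nodes. Then
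\[
n(Q-\sigma)=\Big(\sum_iw_i\delta_{x_i}-(1-\varepsilon)n\sigma\Big)+n'(Q'-P').
\]
The first measure on the right annihilates $\Pi_t$, so its squared kernel norm is at most $\Phi(w)$. We bound the second by Theorem \ref{main} and \eqref{laplace}. Together these give
\[
\sqrt n\,D_\psi(Q,\sigma)\le\sqrt\tau+C_\psi\sqrt\varepsilon\;\ell(\varepsilon n,d)^{-\nu/2},
\]
where $C_\psi$ depends only on $\psi$. Apply \eqref{tau} and \eqref{stable}, and let $\varepsilon\to0$.

\subsection*{Statement 2}

If $d\to\infty$ and $s/d\to\infty$, then Stirling's formula gives $B_s^{1/d}\sim es/d$. When $n^{1/d}\to\infty$, it follows that $t(n)\sim dn^{1/d}/e$, and hence $\ell(n,d)\sim dn^{2/d}/e^2$. By \eqref{mu}, it also follows that $m_*\sim dn^{2/d}/e$. Substitute these into Statement 1. \qed

\section*{References}
\small

Alegr\'ia, A., F. Cuevas-Pacheco, P. Diggle and E. Porcu (2021). The $\mathcal F$-family of covariance functions: a Mat\'ern analogue for modeling random fields on spheres. \emph{Spat. Stat.} 43.

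Bansal, N. (2019). On a generalization of iterated and randomized rounding. \emph{Proc. STOC}.

Beck, J. (1984). Sums of distances between points on a sphere. \emph{Mathematika} 31.

Bietti, A. and F. Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. \emph{Proc. ICLR}.

Bilyk, D. and J. S. Brauchart (2025). On the lower bounds for the spherical cap discrepancy. arXiv:2502.15984.

Bingham, N. H. (1973). Positive definite functions on spheres. \emph{Proc. Cambridge Philos. Soc.} 73.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20.

Bondarenko, A., D. Radchenko and M. Viazovska (2013). Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.} 178.

Brauchart, J. S., J. Dick and F. Pillichshammer (2026). Spherical cap $L_2$ discrepancy: blessing of dimensionality and a distance-kernel variant. arXiv:2604.21340.

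Brauchart, J. S. and K. Hesse (2007). Numerical integration over spheres of arbitrary dimension. \emph{Constr. Approx.} 25.

Brauchart, J. S., E. B. Saff, I. H. Sloan and R. S. Womersley (2014). QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. \emph{Math. Comp.} 83.

Dolbeault, M., D. Krieg and M. Ullrich (2023). A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.} 63.

Dwivedi, R. and L. Mackey (2024). Kernel thinning. \emph{J. Mach. Learn. Res.} 25.

Guo, S., E. X. Fang and J. Lu (2026). Vector balancing via directional total variation. arXiv:2609.11189.

Hesse, K. (2006). A lower bound for the worst-case cubature error on spheres of arbitrary dimension. \emph{Numer. Math.} 103.

Hubbert, S., E. Porcu, C. J. Oates and M. Girolami (2022). Sobolev spaces, kernels and discrepancies over hyperspheres. arXiv:2211.09196.

Karingula, S. R. and S. Lovett (2026). An elementary proof of the Koml\'os conjecture. arXiv:2609.20979.

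\emph{Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$} (2026). arXiv:2612.13781.

Reis, V. and T. Rothvoss (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Scetbon, M. and Z. Harchaoui (2021). A spectral analysis of dot-product kernels. \emph{Proc. AISTATS}.

Schoenberg, I. J. (1942). Positive definite functions on spheres. \emph{Duke Math. J.} 9.

Stolarsky, K. B. (1973). Sums of distances between points on a sphere II. \emph{Proc. Amer. Math. Soc.} 41.

Vyb\'iral, J. (2020). A variant of Schur's product theorem and its applications. \emph{Adv. Math.} 368.

\end{document}
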